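# Optimal Semilocal Convergence Theorem for a Newton-like Method under the γ-Condition in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Homeier's third-order Newton-like method for an operator that satisfies a first-derivative form of the γ-condition on an explicit ball about the initial point. In Hilbert space we prove convergence under the criterion $\alpha\le 3-2\sqrt2$, which is best possible, and we give error estimates. The same criterion has been claimed for all Banach spaces. We show that this claim is false, and that the accompanying error bound fails even on the real line. In an arbitrary Banach space we prove convergence for $\alpha\le0.16$.

**AMS subject classifications:** 65H10, 65J15, 47J25

**Key words:** Newton-like method, semilocal convergence, γ-condition, Hilbert space, error estimate.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$ be continuously Fréchet differentiable. The standard way to solve
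$$F(x)=0\tag{1.1}$$
is the Newton method $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$. Let $\beta$ bound the length of its first step. Kantorovich [4] proved convergence when $L\beta\le1/2$, where $L$ is a Lipschitz constant of $F'(x_0)^{-1}F'$. Smale [11] gave a criterion for analytic operators in terms of $\alpha=\beta\gamma$. Wang [12] unified the two theories, and under the γ-condition his criterion reads
$$\alpha\le\alpha_0:=3-2\sqrt2=0.17157\ldots.$$

Third order can be reached without second derivatives. One way is the method of Homeier [3] and Özban [9],
$$\begin{cases}y_n=x_n-F'(x_n)^{-1}F(x_n),\\ x_{n+1}=x_n-\frac12\left[F'(x_n)^{-1}+F'(y_n)^{-1}\right]F(x_n).\end{cases}\tag{1.2}$$
Argyros [1] studied its semilocal convergence by majorising sequences, and local theorems appear in Refs. [8, 10]. Ling & Liang [7] established Wang's criterion for a different third-order scheme, which evaluates $F(y_n)$. The closest work is that of Lin, Wu, Chen, Liu & Dai [6]. Their Theorem 2.1 states that, under the γ-condition with $\alpha\le\alpha_0$, method (1.2) converges in any Banach space and $\|x_n-x^*\|\le t^*-t_n$. Here $t^*$ is the first zero of the majorising function, and $t_n$ is obtained by applying (1.2) to that function.

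That statement is not correct. The number $t^*-t_1$ can be negative (Example 3.1), and the iteration can meet a singular derivative although $\alpha<\alpha_0$ (Example 3.2). We replace it by the following results, in which no second derivative is needed for convergence.

- If $X$ is a Hilbert space, the γ-condition holds within distance $(1+1/\sqrt2)\beta$ of $x_0$, and $\alpha\le\alpha_0$, then (1.2) converges. The constant $\alpha_0$ is optimal.
- If $X$ is any Banach space, the γ-condition holds within distance $1.82\beta$ of $x_0$, and $\alpha\le0.16$, then (1.2) converges.

Under a Lipschitz condition, the same arguments give $L\beta\le1/2$ in Hilbert space and $L\beta\le8/17$ in Banach space. We know of no earlier valid proof for (1.2) with either optimal constant.

Our main tool compares the linearisations of $F$ at two points on the sphere that has these points as a diameter. This idea comes from the work of Wells [13] and Le Gruyer [5] on scalar functions with Lipschitz gradient. We prove the vector-valued form with a variable majorant that is needed here.

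Section 2 contains the lemmas and the convergence theorem, Section 3 the examples, and Section 4 a summary.

## 2. Main Results

All our majorising functions have the form
$$g(t)=\beta-t+\frac{At^2}{1-Bt},\qquad \beta,A>0,\quad B\ge0.$$
We write $r$ for the first positive zero of $g'$, and $t^*$ for the first zero of $g$ when it exists. The *γ-majorant* has $A=B=\gamma$, so that $r=(1-1/\sqrt2)/\gamma$. The *Lipschitz majorant* has $A=L/2$ and $B=0$, so that $r=1/L$. We also use the family
$$h_\kappa(t)=1-t+\frac{(1-\kappa)^2t^2}{4(1-\kappa t)}=\frac{(1-t/r_\kappa)^2}{1-\kappa t},\qquad r_\kappa=\frac2{1+\kappa},\quad0\le\kappa\le\alpha_0.$$
Thus $h_0$ is the Lipschitz majorant with $L=1/2$, and $h_{\alpha_0}$ is the γ-majorant with $\gamma=\alpha_0$, both with $\beta=1$. Closed balls are denoted by $\overline S(x,\rho)$.

**Definition 2.1** (cf. Ref. [12])**.** Let $\rho\le r$ and $\overline S(x_0,\rho)\subset\Omega$. The operator $F$ is *majorised by $g$* on this ball if $F'(x_0)^{-1}$ exists, $\|F'(x_0)^{-1}F(x_0)\|\le\beta$, and
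$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\int_{[x,y]}g''(\|q-x_0\|)\,|dq|\tag{2.1}$$
for all $x,y$ in the ball. The integral is taken with respect to arc length.

The γ-condition of Ref. [6], namely $\|F'(x_0)^{-1}F''(x)\|\le2\gamma(1-\gamma\|x-x_0\|)^{-3}$, implies (2.1) for the γ-majorant.

Method (1.2) is affine invariant, so in the lemmas we take $x_0=0$ and $F'(0)=I$. We put $d_n=\|y_n-x_n\|$ and
$$T_x(p)=F(x)+F'(x)(p-x),\qquad p\in X.$$
If some $d_n=0$, the iteration is constant from then on.

**Lemma 2.1.** *For $0\le t<r_\kappa$, let*
$$\nu(t)=-\frac{h_\kappa(t)}{h_\kappa'(t)},\qquad\kappa_t=\frac{\kappa(r_\kappa-t)}{2-\kappa r_\kappa-\kappa t}.$$
*Then*
$$\nu(t)=\tfrac12(1+\kappa_t)(r_\kappa-t),\qquad\nu'(t)=-1+\tfrac12(1-\kappa_t)^2\le-\tfrac12,$$
$$h_\kappa(t+\nu(t)s)=h_\kappa(t)\,h_{\kappa_t}(s).$$
*If $t\ge1$, then $\kappa_t<0.08$ and $\nu'(t)\ge-0.58$.*

*Proof.* The factored form of $h_\kappa$ gives $1/\nu(t)=2/(r_\kappa-t)-\kappa/(1-\kappa t)$. This yields the formulas for $\nu$ and $\nu'$, and also $\kappa\nu(t)/(1-\kappa t)=\kappa_t$. Substitution in the factored form gives the third identity. Finally, $\kappa_t$ is nonincreasing in $t$, and $\kappa_1=\kappa/(2+\kappa)<0.08$. □

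**Lemma 2.2.** *Let $F$ be majorised by $g$ on $\overline S(0,\rho)$, and let $x,y$ lie in this ball. If $\|x\|<r$, then $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/|g'(\|x\|)|$. Moreover, for every $p\in X$,*
$$\|T_x(p)-T_y(p)\|\le\int_{[x,y]}g''(\|q\|)\,\|p-q\|\,|dq|.\tag{2.2}$$

*Proof.* By (2.1), $\|F'(x)-I\|\le1+g'(\|x\|)$, so the Banach lemma gives the first claim. For nearby points $q,q'$ we have
$$T_{q'}(p)-T_q(p)=(F'(q')-F'(q))(p-q')+O(\|q'-q\|^2).$$
Summing over a partition of $[x,y]$ and refining the partition gives (2.2). □

For consecutive points $x,y,x^+,y^+$ of (1.2), write
$$d=y-x,\qquad u=x^+-y,\qquad w=y^+-x^+,\qquad z=y-F'(y)^{-1}F(y).$$
The definitions give $F'(y)(d+2u)=F'(x)d$. Consequently, for real $s$,
$$F'(y)(z-y-su)=(T_x-T_y)(y-sd/2),\qquad F'(x^+)(z-y^+)=(T_{x^+}-T_y)(z).\tag{2.3}$$

**Lemma 2.3.** *Let $X$ be a Banach space and let $F$ be majorised by $g$ on $\overline S(0,\rho)$. Suppose that $x_n,y_n$ are defined and*
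$$\max\{\|x_n\|,\|y_n\|\}+\tfrac98d_n\le\rho.$$
*Then all later iterates are defined and lie in $\overline S(0,\rho)$. For $k\ge m\ge n$,*
$$\|x_{m+1}-y_m\|\le\tfrac12d_m,\qquad d_{m+1}\le\tfrac12d_m,\qquad\|x_k-x_m\|\le\tfrac{17}8d_m.\tag{2.4}$$

*Proof.* Let $K=g''(r)$. We show that each stage with $d\ne0$ admits a number $\tau\in(0,\frac98\|d\|]$, and an upper bound $K_0$ for $g''(\|q\|)$ on $[x,y]$, such that
$$\overline S(y,\tau)\subset\overline S(0,\rho),\qquad\|F'(y)^{-1}\|\le\frac1{K\tau},\qquad K_0\|d\|^2\le\frac{64}{81}K\tau^2.\tag{2.5}$$
At stage $n$, put $t=r-\frac98d_n$, $\tau=|g'(t)|/K\le r-t$ and $K_0=g''(t)$. Then (2.5) holds because
$$|g'(t)|=A(r-t)\frac{(1-Bt)+(1-Br)}{(1-Bt)^2(1-Br)^2}\ge(r-t)\sqrt{K_0K}.$$

Now assume (2.5) at some stage. Since $2F'(y)u=(F'(x)-F'(y))d$, we have $\|u\|\le\frac{32}{81}\tau$. Hence $\|F'(x^+)^{-1}\|\le81/(49K\tau)$. By (2.2) and (2.3),
$$\|z-y-su\|\le\tfrac{32}{81}\tau\left(1-s+\tfrac12s^2\right),\qquad0\le s\le1,$$
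and
$$\|y^+-z\|\le\frac{81\|u\|}{49\tau}\int_0^1\|z-y-su\|\,ds\le\frac{2048}{11907}\tau<0.172\tau.$$
Therefore $\|y^+-y\|\le0.568\tau$ and $\|w\|\le0.37\tau$. With $\tau^+=\frac98\|w\|\le0.417\tau$ we get $\overline S(y^+,\tau^+)\subset\overline S(y,\tau)$. Thus (2.5) holds at the next stage with $K_0=K$. These estimates and the nesting of the balls give (2.4). □

In the remaining lemmas $X$ is a Hilbert space.

**Lemma 2.4.** *Let $F$ be majorised by $g$ on $\overline S(0,\rho)$. Let $\|x\|\le t$, $\|y-x\|=l$ and $t+l\le\rho$. If $p$ lies on the sphere with diameter $[x,y]$ and $\varrho=\|p-x\|$, then*
$$\|T_x(p)-T_y(p)\|\le\Phi(\varrho):=\int_0^\varrho(\varrho-s)g''(t+s)\,ds+\int_\varrho^ls\,g''(t+s)\,ds.$$

*Proof.* Apply (2.2) on $[x,p]$ and on $[p,y]$. The first segment gives the first integral. On the second, the point at distance $j$ from $p$ is at distance $s=(\varrho^2+j^2)^{1/2}$ from $x$, because $y-p\perp p-x$. The substitution $j\,dj=s\,ds$ gives the second integral. □

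For the next two lemmas, let $F$ be majorised by $h=h_\kappa$ on $\overline S(0,r)$, where $r=r_\kappa$. We consider a step from $x=0$ with $\|d\|=1$. Put
$$a=1+h'(1)=\frac{2-\kappa}4,\quad\sigma=1-a,\quad e=\frac a2-h(1)=\frac\kappa8,\quad c=2ae,\quad u_0=\frac a{2\sigma},\quad\theta=\frac3{40}.$$
The linear part $I-F'(y)$ of the affine map $\Lambda=T_x-T_y$ has norm at most $a$, and it sends $v=d+2u$ to $2u$. Hence $U:=\|u\|\le u_0\le1/2$. Put
$$\delta=u_0-U,\qquad a_0=\frac{2U}{1+2U},\qquad\Gamma=\frac{(a+a_0)(1-a_0)}a.$$
Since $a-a_0=2\sigma\delta(1-a_0)$, we have
$$\Delta:=a^2-a_0^2=2a\Gamma\sigma\delta.$$

**Lemma 2.5.** *Let $U\ge1/5$ and $s>0$. Suppose that $P=s+\theta\le1/2$, that $c(\frac12+s)\le\theta a^2$, and that*
$$J\ge\max\left\{\frac{1/4-P^2}{P-e/a},\ \frac{\sqrt c\,(1+2s)}a\right\}.$$
*Then every $\xi\in X$ with $\|\xi\|\ge s$ satisfies*
$$\left\|\Lambda\left((\tfrac12+\theta)d+\xi\right)\right\|\le a(\|\xi\|+\theta)-e+J\Gamma\sigma\delta.$$

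*Proof.* On the sphere with diameter $[0,d]$, Lemma 2.4 gives $\|\Lambda(p)\|\le\frac14(1-\kappa H)$, where
$$H=\frac{(1-\kappa)^2\varrho^3}{(1-\kappa\varrho)^2}.$$
We have $\varrho^4\le H\le1$; the lower bound holds because $\sqrt\varrho\,(1-\kappa\varrho)$ increases on $[0,1]$. Also $\langle p,d\rangle=\varrho^2$ and $16c=\kappa(2-\kappa)$. Therefore
$$\|\Lambda(p)\|^2+c\langle p,d\rangle^2\le\tfrac1{16}\qquad\text{when }\|p-d/2\|=\tfrac12.\tag{2.6}$$

Let $C=(4U^2+c\langle v,d\rangle^2)/\|v\|^2$. The function
$$p\mapsto\|\Lambda(p)\|^2+c\langle p,d\rangle^2+C\left(\tfrac14-\|p-d/2\|^2\right)$$
is affine on each line parallel to $v$. By (2.6), it is at most $1/16$ throughout $\overline S(d/2,1/2)$.

To bound $C$ from below, put $\eta=1-\langle u,d\rangle/U$. Then $\|v\|^2=(1+2U)^2-4U\eta$ and $\|v\|^2-\langle v,d\rangle^2\le8U^2\eta$. Since $2c<4U/(1+2U)^2$,
$$C\ge c+\frac{4U^2(1-2c\eta)}{(1+2U)^2-4U\eta}\ge c+a_0^2.$$

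Suppose first that $\|\xi\|=s$. Put $p=(\frac12+\theta)d+\xi$ and $j=s-\langle\xi,d\rangle\ge0$. Then $\|p-d/2\|^2=P^2-2\theta j\le1/4$, and so
$$\begin{aligned}\|\Lambda(p)\|^2&\le\tfrac1{16}-c(\tfrac12+P-j)^2-(c+a_0^2)(\tfrac14-P^2+2\theta j)\\&=(aP-e)^2+\Delta(\tfrac14-P^2)+2j\left[c(\tfrac12+s)-\theta a_0^2\right]-cj^2.\end{aligned}$$
By hypothesis, the square bracket is at most $c(\frac12+s)\Delta/a^2$. Maximising over $j$ shows that the last two terms total at most $c(\frac12+s)^2\Delta^2/a^4$. By the choice of $J$,
$$\|\Lambda(p)\|^2\le\left(aP-e+\frac{J\Delta}{2a}\right)^2.$$
This is the claim for $\|\xi\|=s$. The general case follows because $\Lambda$ is $a$-Lipschitz. □

The next lemma is the central step. It says that a step either reproduces the critical criterion at the new point or leads to the situation of Lemma 2.3.

**Lemma 2.6.** *Let $\kappa=\alpha_0$ (Case I) or $0\le\kappa\le0.08$ (Case II). Then $W:=\|w\|\le1/2$, and*
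$$W\le\nu(1+U)\qquad\text{or}\qquad\max\{U,\|u+w\|\}+\tfrac98W\le r-1.\tag{2.7}$$

*Proof.* Put
$$t=1+U,\qquad\nu=\nu(t),\qquad w_0=\nu(1+u_0),\qquad\ell=r-1-u_0=\frac{2-3\kappa-\kappa^2}{2(1+\kappa)(2+\kappa)}.$$
Then $r-t=\ell+\delta>0$, so $y^+$ is defined. Put also
$$b=h'(t)-h'(1)<\sigma,\qquad m=\frac{\kappa U}{1-\kappa},\qquad k=\frac14\left(\frac2{(1-m)(2-m)}-1\right),$$
so that $Uh''(t)=(1+4k)b$.

The following bounds hold. In Case I they are direct evaluations. In Case II we use $w_0\ge\ell/2$ and $u_0\le1/2$, after which each bound is monotone in $\kappa$ and is evaluated at $0.08$. The last two columns define $s_0$ and $\lambda$.

| Case | $u_0\ge\underline u$ | $\ell\ge\underline\ell$ | $w_0\ge\underline w$ | $w_0/u_0\ge$ | $h''(1+u_0)\le$ | $k\le$ | $s_0$ | $\lambda$ |
|---|---|---|---|---|---|---|---|---|
| I | 0.4209 | 0.2861 | 0.1478 | 0.351 | 0.7936 | 0.0364 | 0.1995 | 1.89 |
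| II | 0.46 | 0.39 | 0.195 | 0.42 | 0.625 | 0.0172 | 0.25 | 2 |

Let $b_0$ be the value of $b$ at $U=u_0$. In Case I, $b_0=0.29165\ldots$ and $\sigma=0.54289\ldots$. In Case II,
$$b_0\ge h''(1)u_0\left(1+\tfrac32\kappa u_0\right)\ge\tfrac14\left(1+\tfrac\kappa2\right)=\tfrac\sigma2.$$
Since $b\ge b_0-h''(1+u_0)\delta$, it follows that
$$\sigma-\lambda b\le1.5\delta-0.008\ \text{ (Case I)},\qquad\sigma-\lambda b\le1.25\delta\ \text{ (Case II)}.\tag{2.8}$$
In both cases $b\le0.32$.

*Step 1: first estimates.* Let $\Lambda_1=T_y-T_{x^+}$ and $V=\|\Lambda_1(y^+)\|$. We have $T_x(y^+)=u+w$ and $T_{x^+}(y^+)=0$, so $u+w=\Lambda(y^+)+\Lambda_1(y^+)$. Shifting the argument of $\Lambda$ by $-(\frac12-\vartheta)v$ gives, for every real $\vartheta$,
$$w+2\vartheta u=\Lambda\left((\tfrac12+\vartheta)d+w+2\vartheta u\right)+\Lambda_1(y^+).\tag{2.9}$$
The map $\Lambda_1$ is $b$-Lipschitz. By (2.2), $\|\Lambda_1(x^+)\|\le E$, where
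$$E=h(t)-h(1)+\sigma U=(\sigma-b)\nu+e-\sigma\delta\le bU/2.\tag{2.10}$$
Thus $V\le E+bW$. If $W>1/2$, then (2.6) and (2.9) with $\vartheta=0$ give
$$(\sigma-b)(W-\tfrac12)\le-\tfrac14+\tfrac b2+E<0,$$
which is impossible. Hence $W\le1/2$.

If $\|p-d/2\|=1/4$, then $\|p\|\ge1/4$ and $\|p\|^2+\|p-d\|^2=5/8$. Applying (2.2) on $[0,p]$ and $[p,d]$ gives
$$\|\Lambda(p)\|\le\frac{1-\kappa}4\|p\|^2+\frac{\|p-d\|^2}{4(1-\kappa)}\le\frac{1-\kappa}{64}+\frac9{64(1-\kappa)}<0.183.$$
By (2.9) with $\vartheta=0$,
$$W\le0.183+a(W-\tfrac14)+V\qquad\text{if }W\ge\tfrac14.\tag{2.11}$$

From now on, suppose that both alternatives in (2.7) fail.

*Step 2: two reductions.* If $U\le1/5$, then $W>\nu\ge(r-t)/2>1/4$. In that case (2.10) and (2.11) give
$$(\sigma-b)(W-\nu)\le0.183-a/4-h(1)+\sigma/5<0,$$
a contradiction. Therefore $U>1/5$.

Put $N=\|u+w\|$ and $Q=\|w+u/2\|$. Let $\Phi$ be the function of Lemma 2.4 for the segment $[y,x^+]$. The quantity
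$$-\frac{\Phi'(\varrho)}\varrho=h''(1+\varrho)-\frac1\varrho\int_0^\varrho h''(1+s)\,ds\tag{2.12}$$
is a power series in $\varrho$ with nonnegative coefficients. It is therefore nonnegative and nondecreasing.

Suppose that $Q\le U/2$, or equivalently $N^2+W^2\le U^2$. Then $y^+$ lies in the ball with diameter $[y,x^+]$. By convexity,
$$V\le\Phi(0)\le\int_0^{u_0}s\,h''(1+s)\,ds=\frac{1+\epsilon}{16(1-\epsilon)^2}<0.065,\qquad\epsilon=\frac{\kappa^2}{4(1-\kappa)}<0.009.$$
Now (2.11) forces $W<1/4$, so $U+\frac98W\le u_0+\ell=r-1$. The Cauchy–Schwarz inequality gives $N+\frac98W\le1.51U\le u_0+\ell$. The second alternative in (2.7) would then hold. Therefore $Q>U/2$.

*Step 3: a lower bound for $\Sigma=\|w+2\theta u\|$.* We claim that
$$\Sigma\ge s_0+0.35\delta.\tag{2.13}$$
We use the identity $\Sigma^2=0.85W^2+0.15N^2-0.1275U^2$.

If $\frac98W>\underline\ell+\delta$, then $N^2>U^2-W^2$ gives $\Sigma\ge\sqrt{0.7}\,W\ge0.74(\underline\ell+\delta)$, which implies (2.13).

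Otherwise $U+\frac98W\le r-1$, so the failure of (2.7) means that $N>u_0+\underline\ell-\frac98W\ge0$. The function $0.85W^2+0.15(u_0+\underline\ell-\frac98W)^2$ increases for $W\ge0.146$. By Lemma 2.1, $W>\nu\ge W_*:=\underline w+\delta/2$. Put $n_*=\underline\ell+\delta-\frac98W_*>0$. Since $U\ge\underline u-\delta>0$,
$$\Sigma^2\ge0.85W_*^2+0.15n_*^2+0.3(\underline u-\delta)n_*+0.0225(\underline u-\delta)^2.$$
On expansion, the right side is at least
$$0.03983+0.141\delta+0.132\delta^2\ \text{ (Case I)},\qquad0.0649+0.176\delta+0.132\delta^2\ \text{ (Case II)}.$$
In each case the coefficients exceed those of $(s_0+0.35\delta)^2$. This proves (2.13).

Let $D=W+2\theta U-\Sigma\ge0$. Lemma 2.1 gives $\nu\le w_0+0.58\delta$ and, since $\nu(0)=1$, also $\nu\le(1-U)/2$. Using the first bound in Case I and the second in Case II, we obtain from (2.13)
$$D\le W-\nu+\sigma\bar D,\qquad\bar D=\begin{cases}0.0213+0.15\delta&\text{in Case I},\\0.18&\text{in Case II}.\end{cases}\tag{2.14}$$

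*Step 4: a sharper bound for $V$.* We claim that
$$V\le E+bW-\lambda bD.\tag{2.15}$$
Let $\varphi$ be the angle between $w+u/2$ and $u$. Project $y^+$ radially onto the sphere with diameter $[y,x^+]$. The projection is at distance $Q-U/2$ from $y^+$, and it has $\varrho^2=U^2(1+\cos\varphi)/2$. Since $\Phi(U)=E$, the monotonicity of (2.12) gives
$$V\le E+kbU(1-\cos\varphi)+b(Q-U/2).$$
Put $D'=W+U/2-Q$. By the law of cosines, $U(1-\cos\varphi)=\chi D'$, where $\chi=1+(W-U/2)/Q$. Hence
$$V\le E+bW-(1-k\chi)bD'.$$
Here $\chi\le2$ always, and $\chi\le1$ if $W\le U/2$.

To compare $D'$ with $D$, put $Q_0=W+U/2$ and $\Sigma_0=W+2\theta U$. Then
$$\Sigma_0^2-\Sigma^2=4\theta(Q_0^2-Q^2).$$
The ratio $\mu=W/U$ exceeds $w_0/u_0\ge0.351$, so $\Sigma_0^2\ge4\theta Q_0^2$. It follows that $\Sigma/\Sigma_0\ge Q/Q_0$, and therefore
$$D'=\frac{\Sigma_0+\Sigma}{4\theta(Q_0+Q)}D\ge f(\mu)D,\qquad f(\mu)=\frac{\mu+0.15}{0.3(\mu+0.5)}.$$
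The function $f$ is increasing. If $\mu\le1/2$, the table gives $(1-k)f(\mu)\ge\lambda$. If $\mu\ge1/2$, then $(1-2k)f(\mu)\ge0.9272\cdot\frac{13}6>2$. This proves (2.15).

*Step 5: the contradiction.* We first choose $s$ and $J$ in Lemma 2.5.

In Case I we have $\delta\le0.221$, and we take
$$s=0.1995+0.35\delta\le0.277,\qquad J=0.768-1.3\delta\ge0.48.$$
Then $c(\frac12+s)<0.0153<\theta a^2$ and $\sqrt c(1+2s)/a<0.477$. The quotient $(\frac14-P^2)/(P-e/a)$ is convex in $\delta$. It is below $0.768$ at $\delta=0$ and below $0.42$ at $\delta=0.221$, so it is at most $J$. Since $1-a_0\ge\sigma\ge a$,
$$\Gamma=2\sigma+\frac{2\sigma\delta}a(1-a_0)\big(2a-(1-a_0)\big)\le2\sigma+\frac{2\sigma^2(2a-\sigma)}a\delta\le1.086+0.48\delta.$$
Hence $J\Gamma\le0.8341-1.04\delta$.

In Case II we take $s=0.25$ and $J=0.475$. The hypotheses of Lemma 2.5 follow from $a\ge0.48$, $e\le0.01$ and $c\le0.0096$. Also $\Gamma\le(1+a)^2/(4a)\le1.141$, so $J\Gamma\le0.542$.

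By (2.13), Lemma 2.5 applies to $\xi=w+2\theta u$. Together with (2.9) and (2.15), it gives
$$\Sigma\le a(\Sigma+\theta)-e+J\Gamma\sigma\delta+E+bW-\lambda bD.$$
Substituting (2.10), $\Sigma=W+2\theta U-D$ and $a=2\sigma u_0$, we get
$$(\sigma-b)(W-\nu)+0.85\sigma\delta\le(\sigma-\lambda b)D+J\Gamma\sigma\delta.$$
Now $W>\nu$, and the positive part $(\sigma-\lambda b)_+$ is smaller than $\sigma-b$. Hence (2.14) yields the strict inequality
$$0.85\delta<(\sigma-\lambda b)_+\bar D+J\Gamma\delta.\tag{2.16}$$

We bound the right side by means of (2.8). In Case II it is at most $(0.225+0.542)\delta$. In Case I with $1.5\delta\le0.008$ it is at most $0.8341\delta$. In the rest of Case I, its quotient by $\delta$ is at most
$$0.8661-\frac{0.00017}\delta-0.815\delta\le0.8661-2\sqrt{0.00017\cdot0.815}<0.843.$$
Each of these bounds contradicts (2.16). □

**Theorem 2.1.** *Suppose that one row of the following table applies, and that $F$ is majorised by $g$ on $\overline S(x_0,\rho)$ for some $\rho\in[R,r]$.*

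| | Space $X$ | Majorant $g$ | Criterion | $R$ |
|---|---|---|---|---|
| (a) | Hilbert | γ | $\alpha=\beta\gamma\le3-2\sqrt2$ | $(1+1/\sqrt2)\beta$ |
| (b) | Hilbert | Lipschitz | $L\beta\le1/2$ | $2\beta$ |
| (c) | Banach | γ | $\alpha=\beta\gamma\le0.16$ | $1.82\beta$ |
| (d) | Banach | Lipschitz | $L\beta\le8/17$ | $17\beta/8$ |

*Then the iterates (1.2) are well defined, remain in $\overline S(x_0,R)$, and converge to a zero $x^*\in\overline S(x_0,t^*)$. This is the only zero of $F$ in $\overline S(x_0,\rho)$, and*
$$\|x_n-x^*\|\le\tfrac{17}8d_n,\qquad d_{n+1}\le\tfrac12d_n,\qquad d_0\le\beta.\tag{2.17}$$
*If the criterion holds strictly, then $M=g''(R)/|g'(R)|$ is finite and*
$$d_{n+1}\le\tfrac38Md_n^2.\tag{2.18}$$
*If, in addition, $F'(x_0)^{-1}F''$ exists and is $L_2$-Lipschitz on $\overline S(x_0,R)$, then*
$$d_{n+1}\le\frac{L_2}{12|g'(R)|}d_n^3+\frac{M^3}8d_n^4.\tag{2.19}$$
*The constants $3-2\sqrt2$ and $1/2$ in (a) and (b) cannot be increased.*

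*Proof.* Normalise so that $x_0=0$ and $F'(0)=I$, and assume $d_0>0$. We first show that the iterates stay in $\overline S(0,R)$ and satisfy (2.4) for all $m\ge0$.

*Rows (a) and (b).* Call $x_n$ *regular* if $d_n>0$ and there is a $\kappa\in[0,0.08]\cup\{\alpha_0\}$ such that $\overline S(x_n,r_\kappa d_n)\subset\overline S(0,R)$ and
$$F_n(p)=d_n^{-1}F'(x_n)^{-1}F(x_n+d_np)$$
is majorised by $h_\kappa$ on $\overline S(0,r_\kappa)$. The point $x_0$ is regular, with $\kappa=\alpha_0$ in (a) and $\kappa=0$ in (b), because $d_0g''(d_0s)\le h_\kappa''(s)$.

Let $x_n$ be regular, and apply Lemma 2.6 to $F_n$. The bounds $U,W\le1/2$ are the first two inequalities of (2.4) for $m=n$. If the second alternative in (2.7) holds, then Lemma 2.3, applied to $F_n$, covers all later steps.

Otherwise $W\le\nu=\nu(t)$, where $t=1+U$. Lemma 2.1 then gives $r_{\kappa_t}W\le r_\kappa-t$ and
$$\frac{Wh_\kappa''(t+Ws)}{|h_\kappa'(t)|}\le\frac{\nu h_\kappa''(t+\nu s)}{|h_\kappa'(t)|}=h_{\kappa_t}''(s),\qquad0\le s\le r_{\kappa_t}.$$
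By Lemma 2.2, either $x_{n+1}$ is a zero, or it is regular with parameter $\kappa_t<0.08$ and its ball lies inside that of $x_n$. By induction, every iterate after a regular $x_n$ lies in $\overline S(x_n,r_\kappa d_n)$. Since $r_\kappa\le2$, (2.4) follows.

*Row (c).* After rescaling $X$ and increasing $\gamma$, we may assume that $\gamma=1$, $d_0=\beta=0.16$ and $R=0.2912$. In the first step,
$$\|u\|\le\frac{\beta(1+g'(\beta))}{2|g'(\beta)|}<0.0573.$$
With $p=\beta(1-s/2)$, (2.2) and (2.3) give
$$\|z-y_0-su\|\le\frac{p^2+(\beta-p)^2/(1-\beta)^2}{(1-p)|g'(\beta)|}.$$
At $s=0,\frac12,1$ the right side is below $0.0523$, $0.0326$ and $0.0289$ respectively. The left side is convex in $s$, so it lies below the decreasing polygon through these values, whose mean is $0.0366$. Since $g''$ increases, (2.2), (2.3) and Chebyshev's integral inequality give
$$\|y_1-z\|\le0.0366\,\frac{g'(0.2173)-g'(0.16)}{|g'(0.2173)|}<0.0215.$$
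Thus $\|x_1\|,\|y_1\|\le0.2338$ and $d_1\le0.0504$. As $0.2338+\frac98\cdot0.0504<R$, Lemma 2.3 applies with $n=1$. These bounds also give (2.4) for $m=0$.

*Row (d).* Lemma 2.3 applies with $n=0$.

In every row, (2.4) shows that $x_n$ converges to a point $x^*$ and that (2.17) holds. Since $F(x_n)=-F'(x_n)(y_n-x_n)\to0$, this point is a zero of $F$.

Let $x$ be any zero with $\|x\|\le\rho$. By (2.2),
$$\|x\|-\beta\le\|T_0(x)\|\le g(\|x\|)-\beta+\|x\|.$$
Hence $g(\|x\|)\ge0$, and so $\|x\|\le t^*$. The open segment between two distinct zeros would lie in $\{\|q\|<r\}$. In (a) and (b) this follows from strict convexity of the ball, and in (c) and (d) from $t^*<r$. The mean of $F'$ over that segment would then be at distance less than $1$ from $I$, and hence invertible. But it annihilates the difference of the two zeros. This proves uniqueness.

For the rates, (2.3) with $s=1$ shows that
$$T_y(x^+)=(T_y-T_x)(y-d/2)=F(y)-F(x)-\tfrac12(F'(x)+F'(y))d.$$
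By (2.2), the norm of this vector is at most $g''(R)d_n^2/4$. When $F''$ is $L_2$-Lipschitz, the trapezoidal rule bounds it by $L_2d_n^3/12$. Moreover,
$$\|F(x^+)-T_y(x^+)\|\le\tfrac12g''(R)\|u\|^2,\qquad\|u\|\le\min\{\tfrac12d_n,\tfrac12Md_n^2\}.$$
Since $d_{n+1}\le\|F(x^+)\|/|g'(R)|$, (2.18) and (2.19) follow.

Finally, if $\alpha>\alpha_0$ or $L\beta>1/2$, the real function $F=g$ is majorised by $g$ on $[-r,r]$ and has no zero there. Hence the constants in (a) and (b) are optimal. □

## 3. Examples

**Example 3.1** (failure of the error bound in Ref. [6])**.** Let $X=Y=\mathbb R$, $x_0=0$ and
$$F(x)=0.1-x+\frac{x^2}{1-x}.$$
The γ-condition holds with $\gamma=1$ and $\alpha=0.1$, but
$$x_1=t_1=\frac{143}{1240}=0.11532\ldots>t^*=\frac{1.1-\sqrt{0.41}}4=0.11492\ldots.$$
Thus $t^*-t_1<0$, contrary to Lemma 2.1 and Theorem 2.1 of Ref. [6]. If $\Omega=(-0.115,0.115)$, then $\overline S(0,t^*)\subset\Omega$ and yet $x_1\notin\Omega$. So the radius $R$ in our theorem cannot be replaced by $t^*$.

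**Example 3.2** (failure of convergence in Banach space)**.** *There is a $C^2$ operator on the open unit ball of $(\mathbb R^{33},\|\cdot\|_1)$ with*
$$F'(0)=I,\qquad\|F(0)\|<3-2\sqrt2,\qquad\|F''(x)\|\le\frac2{(1-\|x\|)^3},$$
*for which (1.2), started at $0$, reaches a point where $F\ne0$ and $F'$ is singular.*

*Construction.* Label the basis as $e_1$ and $e_k^\pm$, $2\le k\le17$, and call $k$ the level. Write $x=\xi e_1+x'$, where $x'$ lies in the span of the $e_k^\pm$. Define a symmetric bilinear map $\mathcal B$ on that span by two rules.

- Basis vectors of different levels give the one of higher level, except that $\mathcal B(e_{k-1}^-,e_k^\pm)=e_k^\mp$ for $k\ge4$.
- Basis vectors of the same level $k$ give $e_{k+1}^+$ (or $0$ if $k=17$), except that $\mathcal B(e_2^-,e_2^-)=e_3^-$.

Let $\lambda\in[\sqrt{27/29},1]$ be a parameter. Put $\pi(s)=e_1$ for $s\le0$, $\pi(s)=(1-\lambda)e_2^++\lambda e_2^-$ for $\frac13\le s\le\frac12$, and $\pi(s)=e_2^+$ otherwise. For large $N$, obtain a continuous function $\pi_N$ by interpolating linearly over an interval of length $1/N$ to the right of each jump.

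Let $g$ be the γ-majorant with $\gamma=1$. Let $t_n$ be the iterates (1.2) for $g$, started at $0$, when $\beta=\alpha_0$. They increase to $r$ by Lemma 2.1, because $r_\kappa/2<1+u_0<r_\kappa$. Put $\varepsilon=r-t_N$ and
$$F(x)=-g(\xi)e_1-g'(\xi)x'-\tfrac12g''(\xi)\mathcal B(x',x')-\int_{t_N}^\xi(\xi-s)g''(s)\left[\pi_N\!\left(\frac{s-t_N}\varepsilon\right)-e_1\right]ds.$$
Then $F(0)=-\beta e_1$ and $F'(0)=I$.

In $\ell^1$, the norm of a bilinear map is its maximum over pairs of basis vectors. The Taylor coefficients of $g''$ are positive, so
$$\|F''(x)[e_1,e_1]\|\le g''(|\xi|)+g'''(|\xi|)\|x'\|+\tfrac12g^{(4)}(|\xi|)\|x'\|^2\le g''(\|x\|).$$
The other pairs need only the first one or two of these terms. Hence the γ-condition holds on the whole open unit ball.

*A scaling limit.* Take $\beta=\alpha_0$ for the moment, so that $x_N=t_Ne_1$. As $N\to\infty$, the maps
$$\zeta e_1+x'\mapsto\frac{F\big(x_N+\varepsilon(\zeta e_1+x')\big)}{\varepsilon^2g''(r)}$$
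converge in $C^1$ on bounded sets, uniformly in $\lambda$, to
$$G=-\tfrac12(1-\zeta)^2e_1+(1-\zeta)x'-\tfrac12\mathcal B(x',x')-\int_0^\zeta(\zeta-s)(\pi(s)-e_1)\,ds.$$

Let $z_0=0,z_1,z_2,\ldots$ be the successive points $x_0,y_0,x_1,\ldots$ of (1.2) for $G$. Denote by $m_k$ the $e_k^-$-coordinate, and by $M_k$ the sum of the two coordinates of level $k$. For $\zeta\ge0$ the first component of $G$ is $\zeta-\frac12$. We find
$$z_1=\tfrac12e_1,\qquad z_2=z_1+\tfrac12\int_0^{1/2}\pi(s)\,ds,$$
so $M_2=1/4$ and $m_2=\lambda/12$ at $z_2$.

All later points lie in the hyperplane $\zeta=1/2$, on which $G$ is quadratic. The trapezoidal rule is exact there, so each step of (1.2) consists of two Newton steps. With $c_k=\frac12-\sum_{j=2}^{k-1}M_j$, the equations on this hyperplane are
$$M_2=\tfrac14,\qquad m_2=\tfrac\lambda{36},\qquad c_3m_3=\tfrac12m_2^2,$$
$$c_kM_k=\tfrac12M_{k-1}^2\quad(k\ge3),\qquad(c_k+2m_{k-1})m_k=m_{k-1}M_k\quad(k\ge4).$$

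This system is triangular, and each level enters its own equations linearly. By induction, $z_k$ solves the equations of the levels below $k$, vanishes above level $k$, and has $M_j=2^{-j}$ for $2\le j\le k$. The solved levels have $m_j\ge0$. Linearising the equations of the next level gives
$$m_3(z_3)=4\left(\frac\lambda{12}\cdot\frac\lambda{36}-\frac{\lambda^2}{288}\right)=-\frac{\lambda^2}{216},\qquad m_{k+1}(z_{k+1})=\frac{2^{-k-1}m_k(z_k)}{2^{-k}+2m_k(z_k)}\quad(k\ge3).$$
Hence, for $3\le k\le16$,
$$m_k(z_k)=-\frac{2^{-k-1}}{q_k},\qquad q_k=\frac{27}{2\lambda^2}-(k-3).$$

For these $k$, one diagonal entry of the triangular Jacobian at $z_k$ equals $2^{-k}(1-1/q_k)$, and the others are positive. For $k\le2$ all are positive. Since $q_{15}\ge3/2$, the matrices $G'(z_k)$ are invertible for $k\le15$. As $\lambda$ ranges over its interval, $q_{16}$ runs from $3/2$ to $1/2$. So $\det G'(z_{16})$ has opposite signs at the two ends. Also $G(z_{16})\ne0$, because $M_{17}=0\ne M_{16}$.

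*Return to $F$.* By $C^1$ convergence and compactness in $\lambda$, these properties hold for $F$ when $N$ is large. That is, $x_{N+8}$ is defined and continuous in $\lambda$, $F(x_{N+8})\ne0$, and $\det F'(x_{N+8})$ changes sign. They persist when $\beta$ is decreased slightly with $N$, $t_N$ and $\varepsilon$ held fixed. The intermediate value theorem now gives the required $\lambda$. □

**Example 3.3** (an operator without a second derivative)**.** Let $X$ be a Hilbert space, $f\in X$, and $K$ a linear operator with $0<\|K\|\le1$. On the open unit ball, let
$$F(x)=x-f-\frac{\|x\|}{1-\|x\|}Kx=x-f-K\sum_{k\ge2}\|x\|^{k-1}x.$$
The second-order term $\|x\|Kx$ is odd, so $F''(0)$ does not exist and the γ-condition of Ref. [6] fails at $x_0=0$.

The map $\|x\|^{k-1}x$ is the gradient of $\|x\|^{k+1}/(k+1)$. At $x\ne0$, the third derivative of this function in a unit direction making an angle $\varphi$ with $x$ is
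$$(k-1)\|x\|^{k-2}\left(3\cos\varphi+(k-3)\cos^3\varphi\right).$$
Its modulus is at most $k(k-1)\|x\|^{k-2}$. The norm of a symmetric multilinear form on a Hilbert space equals the supremum of its modulus on the diagonal of the unit sphere [2]. Hence $\|F''(x)\|\le2(1-\|x\|)^{-3}$ for $x\ne0$, and (2.1) holds with $\gamma=1$.

Theorem 2.1(a) now gives convergence from $0$ whenever $\|f\|\le3-2\sqrt2$. For $K=I$ and any larger $\|f\|$, there is no zero in $\overline S(0,r)$.

## 4. Conclusion

Under the γ-condition in the form of Definition 2.1, on the ball specified in Theorem 2.1, Homeier's method converges in Hilbert space throughout the optimal range $\alpha\le3-2\sqrt2$, with the error estimates stated there. The Hilbert space hypothesis cannot simply be dropped: the best constant valid in all Banach spaces is at least $0.16$ and strictly less than $3-2\sqrt2$. We have not determined its exact value.
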